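# Optimal Control of Scalar Conservation Laws on Networks with Switched Flux-Limited and Buffered Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tracking problems for scalar conservation laws with uniformly concave fluxes and no source terms on an arbitrary finite network. Every node switches between finitely many modes, which couple the roads through flux limiters with fixed flow proportions or through buffers. The limiters, the initial data and the switching times are controlled. The switching times stay away from the initial time but may coincide. We prove that if the limiters are differences of convex Lipschitz functions, then so is every reduced tracking functional with a smooth integrand and a BV target observed away from the nodes. Nothing is assumed about the shocks. The objective is therefore directionally differentiable at every control, and Gâteaux differentiable outside countably many hypersurfaces. For unbuffered networks with $C^1$ open-loop limiters we represent the gradient by an adjoint measure. Some restriction on the nodes is necessary: at a priority merge, the one-sided derivative with respect to a switching time can fail to exist for $C^\infty$ initial data.

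**Key words.** optimal control; scalar conservation law; network; switching times; d.c. function; adjoint state

**AMS subject classifications.** 49K20; 35L65; 49J52; 35R02; 90B20

## 1. Introduction

This paper is concerned with the differentiability of objective functionals

$$
\hat J(u):=\sum_{e\in E}\int_{a_e}^{b_e}\psi_e\big(y_e(\bar t,x;u),y_{d,e}(x)\big)\,dx \tag{1.1}
$$

on a finite directed graph with edge set $E$. Here $0<\bar t\le T$, $0<a_e<b_e<L_e$, $\psi_e\in C^3(\mathbb R^2)$ and $y_{d,e}\in BV([a_e,b_e])$. On each edge the state is an entropy solution of

$$
\partial_ty_e+\partial_xf_e(y_e)=0\quad\text{on }(0,T)\times(0,L_e),\qquad y_e(0,\cdot)=y_{0,e}, \tag{1.2}
$$

with a uniformly concave flux. The edges are coupled by node conditions that change at switching times, as in a road network with traffic lights. The control $u$ determines the switching times, the flux limiters at the nodes and the initial data.

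Pfaff and Ulbrich [22] treated a single edge with switched boundary data, building on the shift-differentiability of [26]. They proved that $\hat J$ is Fréchet differentiable, provided that the observed state has finitely many shocks, all nondegenerate, and that further nondegeneracy conditions hold at the boundary. They named networks with switched node conditions as a goal of this calculus. Later work covers a traffic light on one road [23], state constraints [24] and the generalized Riemann problem for systems [5], again under structural assumptions.

Such assumptions concern the unknown optimal state, so they cannot be checked in advance. They are especially awkward on a network, where every switch emits waves that meet other nodes and may return along cycles. For networks, there are existence results for optimal junction controls [1], an adjoint calculus for smooth solutions [14], and gradients of discretized models [13, 25]. For convex Hamilton–Jacobi equations, derivatives with respect to the initial datum exist without structural assumptions [11]; see also [3]. Closest to our approach, Cardaliaguet and Souganidis [7] control the flux limiter at one junction of two roads and obtain directional derivatives of the Hamilton–Jacobi solution from the envelope theorem. We know of no result that gives even directional differentiability of (1.1) at all controls of a switched network.

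We prove that $\hat J$ is a *difference of two convex Lipschitz functions* on the whole admissible set (Theorem 3.4). The graph is arbitrary and the initial data are only bounded. The admissible nodes include traffic lights, first-in-first-out diverges, merges with fixed ratios, and buffered junctions of any size. The limiters must be differences of convex Lipschitz functions and may contain feedback. Every switching time may be moved, whether it creates a shock or a rarefaction wave, and every phase except the first may shrink to a point.

It follows that $\hat J$ is directionally differentiable everywhere and Gâteaux differentiable outside countably many hypersurfaces. For finitely many control parameters it has a second-order expansion almost everywhere. For unbuffered networks with $C^1$ open-loop limiters, Theorem 3.6 gives an adjoint formula for the gradient. Theorem 3.7 shows that no such theory exists for all standard junction models: it fails for Daganzo's priority merge [9].

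Our setting does not contain that of [22]. We have no source term, we do not move discontinuities of the initial data, and we need slightly smoother boundary data. We also do not assert shift-differentiability of the state.

We work with cumulative counts and the Lax–Hopf formula, as is common in traffic theory [4, 15, 18, 21]. On a single edge the counts are minima of semiconcave functions of the control. On a network this property is lost, because a change of mode subtracts counts that were accumulated earlier. We show that concavity survives up to one common convex function, in the spirit of the control functions of [28]. We then write the nonlinear functional (1.1) as a signed integral of partial maxima of a concave function. This step replaces the analysis of individual shocks.

Section 2 introduces the network problem and proves that it is uniquely solvable. The main results are stated in §3 and proved in §4.

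## 2. The network problem

### 2.1. Entropy solutions and node conditions

We drop the edge index when no confusion can arise, and assume the following.

**(A1)** $f_e\in C^3([0,m_e])$, $f_e''<0$ on $[0,m_e]$, and $f_e(0)=f_e(m_e)=0$.

Let $\sigma_e$ be the maximizer of $f_e$ and $c_e:=f_e(\sigma_e)$. An entropy solution on an edge is a weak solution of (1.2) with values in $[0,m_e]$ that satisfies the Kružkov inequalities in the open rectangle.

Each edge has two *ends* $i$, the *entrance* at $x_i=0$ and the *exit* at $x_i=L$. We write $i^*$ for the opposite end and $c_i$ for the capacity of the edge. By [27], entropy solutions have strong $L^1$ traces $y_i(t)$ at the ends. The demand and the supply are

$$
\Lambda_i:=f(\min\{y_i,\sigma\})\ \text{ at an exit},\qquad \Lambda_i:=f(\max\{y_i,\sigma\})\ \text{ at an entrance}.
$$

Thus $f(y_i)\le\Lambda_i\le c_i$. We set $Q_i(t):=\int_0^tf(y_i(s))\,ds$.

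Let $v$ be a node, $I_v$ its set of ends and $Q:=(Q_i)_{i\in I_v}$. The node has its own switching times
$$0=t_0<t_1\le\dots\le t_{n_v}\le t_{n_v+1}=T.$$
During the *phase* $(t_j,t_{j+1})$ it is in a prescribed *mode*. A mode consists of a partition of $I_v$ into *gates* $G$, constant weights $\gamma_i>0$, and *limiters* $\kappa_G(t,Q,u)\ge0$.

Some nodes may be *buffered*. At such a node every gate is a single end with weight one, and every entrance $i$ is fed from a buffer with content

$$
r_i(t):=r_i^0+\sum_{\text{exits }i'\in I_v}\alpha_{ii'}Q_{i'}(t)-Q_i(t),
$$

where $r_i^0,\alpha_{ii'}\ge0$ are constants. For all ends without a buffer we put $r_i:=+\infty$.

**Definition 2.1.** *A solution of the network problem is a family of entropy solutions of (1.2) with the following property. For every node, almost every $t$, and every gate $G$ of the current mode, there is a number $q_G(t)$ such that*

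$$
f(y_i)=\gamma_iq_G\quad\text{and}\quad r_i\ge0\qquad\text{for all } i\in G, \tag{2.1a}
$$

$$
q_G\le\min\Big\{\kappa_G(t,Q(t),u),\ \min_{i\in G}\frac{\Lambda_i}{\gamma_i}\Big\},\quad\text{with equality if }r_i>0\text{ for all }i\in G. \tag{2.1b}
$$

This includes the following models.

- An unbuffered gate is a flux-limited junction with fixed proportions [16, 17]. A gate with one exit is a first-in-first-out diverge, and $\kappa_G=0$ is a red light. Changing the partition describes a signalized intersection.
- A single entrance with $\kappa_G=f(\min\{u_B(t),\sigma\})$ gives the boundary condition of [2] with datum $u_B$, see [10]. Exits are analogous.
- A buffered node whose exits are limited by multiples of $(r_{\max}-\sum_ir_i)_+$ is the single-buffer junction of [4] with constant turning fractions.

We call a function on a bounded convex subset of a Hilbert space *d.c.* if it is the difference of two convex Lipschitz functions. This class contains the $C^{1,1}$ functions and is closed under sums, products, maxima and minima.

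**(A2)** The admissible set $U$ is a bounded convex subset, with nonempty interior, of a separable Hilbert space $H$. The switching times and the initial data $y_{0,e}\in L^1(0,L_e)$ are continuous affine functions of $u$. There is $\delta>0$ such that, for all $u\in U$,
$$0\le y_{0,e}\le m_e,\qquad \delta\le t_1\le\dots\le t_{n_v+1}=T .$$

**(A3)** Every $\kappa_G$ is d.c. on $[0,T]\times[0,T\max_ec_e]^{I_v}\times U$.

For example, $u$ may consist of switching times and of boundary data in $H^3(0,T)$. Truncating the limiters changes neither (2.1) nor (A3), so we always assume

$$
0\le\kappa_G\le\min_{i\in G}c_i/\gamma_i. \tag{2.2}
$$

### 2.2. Structural properties of solutions

On an edge, let $N$ be the Lipschitz function with

$$
N_t=f(y),\qquad N_x=-y,\qquad N(0,x)=N_0(x):=-\int_0^xy_0 .
$$

We use the representative $y(t,\cdot)=-N_x(t,\cdot)$ for every $t$. The *counts* are
$$N_i(t):=N(t,x_i)=N_0(x_i)+Q_i(t).$$
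We call Lipschitz functions $N_i$ *admissible* if $N_i(0)=N_0(x_i)$ and $0\le N_i'\le c_i$. Define

$$
\ell(h,z):=\max_{0\le k\le m}\big(hf(k)-zk\big),\qquad(h,z)\in\mathbb R^2. \tag{2.3}
$$

This function is Lipschitz and nondecreasing in $h$. Moreover, $\ell(h,0)=ch_+$, and $\ell(h,z)=\ell(0,z)$ whenever $h\le|z|/\|f'\|_\infty$.

Off the half-line $\{h\le0,\ z=0\}$, the maximizer $k$ in (2.3) is unique. We call it the *state*, and $\nabla\ell=(f(k),-k)$. We have $k\le\sigma$ for $z>0$ and $k\ge\sigma$ for $z<0$. For $h>0$, the state is a Lipschitz function of $z/h$ that is constant on each side of a compact interval. Consequently,

$$
\nabla\ell\ \text{ is Lipschitz on each half-plane }\{h\ge\varepsilon\},\ \{z\ge\varepsilon\},\ \{z\le-\varepsilon\},\qquad\varepsilon>0. \tag{2.4}
$$

Let $\Sigma$ be the union of the bottom $\{0\}\times[0,L]$ and the two sides $[0,T]\times\{x_i\}$. Let $\Sigma^i$ be the union of the bottom and the side of $i^*$. We use the Lax–Hopf formula

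$$
N(t,x)=\min_{(\tau,z)\in\Sigma}\{N(\tau,z)+\ell(t-\tau,x-z)\} \tag{2.5}
$$

and the *barriers*

$$
B_i(t):=\min_{(\tau,z)\in\Sigma^i}\{N(\tau,z)+\ell(t-\tau,x_i-z)\}. \tag{2.6}
$$

For admissible counts, $B_i$ is nondecreasing and Lipschitz, and $B_i(0)=N_0(x_i)$. Since $N_{i^*}$ is nondecreasing, the minimum in (2.6) may be restricted to $\tau\le(t-d)_+$, where
$$d:=\min_eL_e/\|f_e'\|_\infty>0.$$

The following facts are essentially classical. We prove them in the form that we need.

**Lemma 2.2.** *Let (A1) hold.*

*(i) Every entropy solution on an edge satisfies (2.5) and $N_i\le B_i$. Moreover, $\Lambda_i=c$ a.e. on $\{N_i<B_i\}$, and $\Lambda_i=N_i'$ a.e. on $\{N_i=B_i\}$.*

*(ii) If admissible functions $N_i$ satisfy $N_i\le B_i$ at both ends, then (2.5) defines an entropy solution with these counts.*

*Proof.* (i) Almost everywhere, the derivative of $N$ in the direction $(h,z)$ is $hf(y)-zy\le\ell(h,z)$. Hence

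$$
N(P)\le N(P')+\ell(P-P') \tag{2.7}
$$

for all $P,P'$ in the closed rectangle. This gives $N_i\le B_i$ and one inequality in (2.5).

In the interior, $y$ is locally BV by Oleinik's estimate. By [8], each interior point is joined to $\Sigma$ by a backward segment of some speed $f'(k)$ along which both one-sided limits of $y$ equal $k$. Along this segment $N$ changes at the rate $f(k)-kf'(k)=\ell(1,f'(k))$. This proves (2.5).

Let $i$ be the exit; the entrance is symmetric. Along a sequence $\varepsilon\downarrow0$, the means of $y(t,\cdot)$ over $(L-\varepsilon,L)$ converge to $y_i(t)$ for almost every $t$.

If $N_i(t)<B_i(t)$, then for $x$ near $L$ all minimizers in (2.5) lie on the exit side. Hence $y(t,\cdot)\ge\sigma$ near $L$, and $\Lambda_i=c$ for almost all such $t$.

If $N_i(t)=B_i(t)$ and (2.6) has a minimizer with $z<L$, this competitor gives $N(t,L-\varepsilon)\le N(t,L)+\sigma\varepsilon$ for small $\varepsilon$. Hence $y_i\le\sigma$ and $\Lambda_i=f(y_i)=N_i'$ for almost all such $t$. In the remaining case the minimizer is $(0,L)$, so $Q_i(t)=ct$. For almost all such $t$ we have $N_i'=c=\Lambda_i$.

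(ii) The prescribed values satisfy (2.7) for all $P,P'\in\Sigma$. If $P$ lies on a side, this follows from $N_i\le B_i$ and $0\le N_i'\le c$. If $P$ lies on the bottom, it follows from $0\le y_0\le m$ and the monotonicity of the counts. So (2.5) attains the prescribed values on $\Sigma$.

In the interior, (2.5) is a minimum of locally uniformly $C^{1,1}$ solutions of $N_t=f(-N_x)$. It is therefore locally semiconcave, and it solves this equation wherever it is differentiable. Thus $y=-N_x$ is a weak solution with values in $[0,m]$. It satisfies Oleinik's one-sided condition locally, so it is an entropy solution. ∎

Put $\tilde B_i:=\min\{B_i,N_i+r_i\}$. For $t\in[t_j,t_{j+1}]$ and $i\in G$, consider the equation

$$
N_i(t)=N_i(t_j)+\gamma_i\min\bigg\{\int_{t_j}^t\kappa_G\,ds,\ \min_{\substack{i'\in G\\ t_j\le\tau\le t}}\Big(\frac{\tilde B_{i'}(\tau)-N_{i'}(t_j)}{\gamma_{i'}}+\int_\tau^t\kappa_G\,ds\Big)\bigg\}, \tag{2.8}
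$$

where $\kappa_G=\kappa_G(s,Q(s),u)$.

At a buffered entrance, $N_i+r_i$ involves only initial counts and the counts of exits, the latter with coefficients $\alpha_{ii'}\ge0$. We insert (2.8) for these exits. In all cases the right-hand side then becomes a minimum of expressions

$$
A+\sum_l\mu_lB_{i_l}(\tau_l)+\sum_l\mu_l'\int_{\tau_l'}^{\tau_l''}\kappa_{G_l}(s,Q(s),u)\,ds,\qquad\mu_l,\mu_l'\ge0. \tag{2.9}
$$

Here $A$ is an affine function of the counts at the times $0$ and $t_j$. There are finitely many choices of $A$, of the coefficients and of the indices. For each choice, the times range over $[t_j,t]$, subject only to order relations between them and the two endpoints.

**Proposition 2.3 (Existence and uniqueness).** *Let (A1)–(A3) hold. For every $u\in U$ the network problem has a unique solution, and its counts satisfy (2.8). They are obtained after $\lceil T/d\rceil$ steps of the following iteration, started from $N_i\equiv N_0(x_i)$: compute the barriers by (2.6), then solve (2.8) at every node with these barriers.*

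*Proof.* We use Skorokhod's lemma. If $\beta$ is Lipschitz, $\beta(t_j)\ge0$ and $\kappa$ is bounded and measurable, then

$$
X(t)=\min\Big\{\int_{t_j}^t\kappa,\ \min_{t_j\le\tau\le t}\Big(\beta(\tau)+\int_\tau^t\kappa\Big)\Big\}
$$

is the unique Lipschitz function with

$$
X(t_j)=0,\qquad X\le\beta,\qquad X'\le\kappa,\qquad X'=\kappa\ \text{ a.e. on }\{X<\beta\}. \tag{2.10}
$$

Since $X'\in\{\kappa,\beta'\}$ a.e., $X$ is nondecreasing if $\kappa\ge0$ and $\beta$ is nondecreasing. We apply this with $\kappa=\kappa_G$ and $\beta=\min_{i\in G}(\tilde B_i-N_i(t_j))/\gamma_i$.

For a solution, $X=\int_{t_j}^tq_G$ satisfies (2.10) by Lemma 2.2(i), (2.1) and (2.2). This gives (2.8).

Conversely, let admissible counts satisfy (2.6) and (2.8). Taking $i'=i$ and $\tau=t$ shows $N_i\le\tilde B_i$. So $r_i\ge0$, and Lemma 2.2(ii) yields entropy solutions. With $q_G:=X'$, condition (2.1a) and the inequality in (2.1b) hold. Suppose that $r_i>0$ for all $i\in G$. Then either $X<\beta$ and $q_G=\kappa_G$, or $N_i=B_i$ for some $i\in G$ and $q_G=\Lambda_i/\gamma_i$, up to null sets. Hence (2.1b) holds.

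For given barriers, (2.8) is solved phase by phase. In the form (2.9), the unknown enters only through integrals of the Lipschitz functions $\kappa_G$. The right-hand side is therefore a contraction in an exponentially weighted maximum norm. It preserves admissibility, by Skorokhod's lemma applied first to the gates without a buffer and then to the buffered entrances. So there is a unique solution, and its values up to time $t$ depend only on the barriers up to time $t$.

It follows that if two inputs of the iteration agree on $[0,t]$, then the outputs agree on $[0,t+d]\cap[0,T]$. All inputs agree at $t=0$. Hence there is a unique fixed point, and it is reached after $\lceil T/d\rceil$ steps. Finally, the counts determine $y$ by (2.5). ∎

## 3. Differentiability of the reduced objective

Kinks of both signs occur in very simple networks.

**Example 1.** Suppose that all vehicles on a road, of total mass $\Theta$, wait at a red light. A green phase $[t_1,t_2]$ lets them into a long empty road with the same flux. By (2.8), this road receives $\min\{c(t_2-t_1),\Theta\}$. If a later, sufficiently long phase sends the remainder into another such road, that road receives $(\Theta-c(t_2-t_1))_+$. So the counts are in general neither semiconvex nor semiconcave in the switching times.

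### 3.1. Definitions and preliminary work

**Definition 3.1.** *A family $(F_\iota)$ of functions on $U$ is* relatively concave *if it is uniformly bounded and uniformly Lipschitz, and if there is one convex Lipschitz function $g$ such that $F_\iota-g$ is concave for every $\iota$.*

**Lemma 3.2.**

*(i) Relative concavity is preserved by finite unions, by taking infima of subfamilies, and by forming sums of a bounded number of members with bounded nonnegative coefficients.*

*(ii) Each member of a relatively concave family is d.c. Every finite family of d.c. functions is relatively concave.*

*(iii) A family that is bounded in $C^{1,1}$ is relatively concave.*

*Proof.* For (i), add the functions $g$, multiply by a constant, and use that an infimum of concave functions is concave. For (ii), write $F_\iota=g-(g-F_\iota)$; conversely, let $g$ be the sum of the convex parts. For (iii), take $g=C\|u\|^2$. ∎

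We may thus change the sign of *finitely many* members of a relatively concave family. This is what (2.8) requires, because only the counts at the beginning of a phase and at time zero are subtracted there.

For the adjoint formula we assume in addition:

**(A4)** There are no buffers. The limiters are independent of $Q$, satisfy (2.2) and are continuously differentiable in $(t,u)$.

Fix $u\in\operatorname{int}U$ and a direction $\delta u\in H$. A phase of length zero at $u$ has length zero on all of $U$, and we delete it. For a time $t$ at a node, let $\delta t$ be the variation of $t_j$ in the direction $\delta u$ if $t=t_j(u)$ is a switching time of that node. In all other cases, including $t=0$, let $\delta t:=0$. We write $\delta y_0$ for the variation of the initial datum.

Let $\mathcal X$ be the disjoint union, over all edges, of $\Sigma$ and of two copies $\{(\bar t,x-)\}$ and $\{(\bar t,x+)\}$ of the interval $[a,b]$. We define an operator $\mathcal A$ on bounded Borel functions $\phi$ on $\mathcal X$, and a source $S$ that is linear in $\delta u$.

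**(a)** For $P=(0,x)$, put $\mathcal A\phi(P):=0$ and $S(P):=-\int_0^x\delta y_0$.

**(b)** For $P=(\bar t,x\pm)$, choose a minimizer $P'=(\tau',z)$ in (2.5) whose state is $y(\bar t,x\pm)$. At a point of continuity every minimizer has this state. At a shock, take a limit of minimizers from the respective side. Put

$$
\mathcal A\phi(P):=\phi(P'),\qquad S(P):=-f(y(\bar t,x\pm))\,\delta\tau'.
$$

**(c)** For $P=(t,x_i)$ with $t\in(t_j,t_{j+1}]$ and $i\in G$, choose a minimizer in (2.8). If it is the first entry, put $\tau:=t_j$ and $\zeta:=0$. If it is a pair $(i',\tau)$, put $\zeta:=\gamma_i/\gamma_{i'}$ and choose a minimizer $P'=(\tau',z)$ for $B_{i'}(\tau)$ with $\tau'\le(\tau-d)_+$. Let $f(k)$ be the flux of its state on the edge of $i'$. Put

$$
\begin{aligned}
\mathcal A\phi(P)&:=\phi(t_j,x_i)+\zeta\big(\phi(P')-\phi(t_j,x_{i'})\big),\\
S(P)&:=\gamma_i\Big(\int_\tau^t\partial_u\kappa_G(s,u)\,\delta u\,ds+\kappa_G(t,u)\,\delta t-\kappa_G(\tau,u)\,\delta\tau\Big)+\zeta f(k)(\delta\tau-\delta\tau').
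\end{aligned}
$$

The last term is zero if $\tau=0$.

These are minima of continuous functions over compact sets, and we choose the minimizers in a Borel measurable way. A step of type (c) leads to the bottom, to a strictly earlier switching time, or to a time that is earlier by at least $d$. Hence $\mathcal A$ is nilpotent.

As in [22], the terminal datum on an edge is

$$
p(x):=\int_0^1\psi_y\big(sy(\bar t,x-)+(1-s)y(\bar t,x+),\,y_d(x)\big)\,ds\qquad\text{for }x\in[a,b],
$$

and $p:=0$ elsewhere. We take $y_d$ right-continuous. Define a finite signed measure $\pi$ on $\mathcal X$ by

$$
\int\phi\,d\pi:=\sum_e\bigg(\int_{[a,b]}\phi(\bar t,x+)\,dDp(x)+\sum_{\text{shocks }x\in[a,b]}\big(p(x)-p(x-)\big)\big(\phi(\bar t,x-)-\phi(\bar t,x+)\big)\bigg). \tag{3.1}
$$

**Definition 3.3 (Adjoint measure).** *The adjoint measure is the unique finite signed measure $\lambda$ on $\mathcal X$ with $\lambda=\pi+\mathcal A^*\lambda$. It is given by the finite sum $\lambda=\sum_{n\ge0}(\mathcal A^*)^n\pi$.*

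Thus the derivative of the terminal datum is carried backward along characteristics. At a gate it may wait and then pass to another road. Each passage leaves two contributions of opposite sign at the preceding switching time.

### 3.2. Main results

**Theorem 3.4 (D.c. structure).** *Let (A1)–(A3) hold and let $\hat J$ be as in (1.1). Then $\hat J$ is Lipschitz on $U$, and there is a convex Lipschitz function $\Gamma$ on $U$ such that $\Gamma+\hat J$ and $\Gamma-\hat J$ are convex. In particular, $\hat J$ is d.c. The throughputs $Q_i(T)$ and the total travel time $\sum_e\int_0^T\int_0^{L_e}y_e\,dx\,dt$ are d.c. as well.*

We call $u\in\operatorname{int}U$ *regular* if the function $\Gamma$ constructed in (4.6) is Gâteaux differentiable at $u$.

**Corollary 3.5 (Differentiability).** *Under the assumptions of Theorem 3.4 the following holds.*

*(i) The one-sided derivative $\hat J'(u;\delta u)$ exists for all $u\in U$ and $\delta u\in U-u$. At a local minimizer it is nonnegative for all these directions.*

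*(ii) $\hat J$ is Gâteaux differentiable at every regular control. The regular controls are dense in $U$. The other interior controls are covered by countably many hypersurfaces, each the graph of a difference of convex Lipschitz functions over a closed hyperplane.*

*(iii) Let $u,\delta u$ be as in (i). If $u_n=u+\varepsilon_n\delta u_n$ are regular, $\varepsilon_n\downarrow0$ and $\delta u_n\to\delta u$, then $\hat J'(u;\delta u)=\lim_n\hat J'(u_n)\,\delta u$.*

*(iv) If $\dim H<\infty$, then $\hat J$ is Fréchet differentiable at every regular control, $\nabla\hat J\in BV_{\rm loc}(\operatorname{int}U)$, and $\hat J$ has a second-order Taylor expansion at almost every control.*

Part (i) includes the insertion of a new phase, that is, the separation of two coinciding switching times. By (iii), the following formula determines all directional derivatives.

**Theorem 3.6 (Formula for the reduced gradient).** *Let (A1)–(A4) hold and let $u$ be regular. Then, for every Borel choice of the minimizers in (b) and (c),*

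$$
\hat J'(u)\,\delta u=\int_{\mathcal X}S\,d\lambda\qquad\text{for all }\delta u\in H.
$$

Finally, consider two roads $1,2$ that merge into a road $3$. Daganzo's rule with equal priorities [9] prescribes the fluxes

$$
q_1=\min\{\Lambda_1,\max\{\tfrac12\Lambda_3,\Lambda_3-\Lambda_2\}\},\qquad q_2=\min\{\Lambda_2,\max\{\tfrac12\Lambda_3,\Lambda_3-\Lambda_1\}\}, \tag{3.2}
$$

and $q_3=q_1+q_2=\min\{\Lambda_1+\Lambda_2,\Lambda_3\}$. This rule is not of the form (2.1).

**Theorem 3.7 (Failure at a priority merge).** *Let $f(y)=y(1-y)$ on all three roads. Let the merge be closed for $t<u$ and obey (3.2) for $t>u$. There are road lengths, a time horizon, $C^\infty$ initial data, a number $u_0\in(0,1)$ and an objective $\hat J(u)=\int_a^by_1(\bar t,x;u)\,dx$ with $0<a<b<L_1$ such that the solution exists and is unique for every $u\in[u_0,1]$, and*

$$
\liminf_{u\downarrow u_0}\frac{\hat J(u)-\hat J(u_0)}{u-u_0}=0,\qquad\limsup_{u\downarrow u_0}\frac{\hat J(u)-\hat J(u_0)}{u-u_0}=\frac14 .
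$$

## 4. Proofs of the main results

We first prove relative concavity of the counts and then pass to the tracking functional. The adjoint formula and the counterexample follow.

### 4.1. The counts at the nodes

At each node we use the usual rescaling of the phases to unit length,

$$
\theta_v(s,u):=t_j(u)+(s-j)\big(t_{j+1}(u)-t_j(u)\big),\qquad s\in[j,j+1],\quad0\le j\le n_v.
$$

This function is affine in $u$, and $\theta_v(\cdot,u)$ maps $[0,n_v+1]$ onto $[0,T]$. For $i\in I_v$ put $\hat N_i(s,u):=N_i(\theta_v(s,u);u)$, and define $\hat B_i$ and $\hat Q_i$ in the same way. We never invert $\theta_v$, so phases of length zero cause no difficulty.

**Proposition 4.1.** *Under (A1)–(A3), the family $(\hat N_i(s,\cdot))_{i,s}$ is relatively concave.*

*Proof.* The starting values of the iteration in Proposition 2.3 are affine in $u$, and the number of steps does not depend on $u$. It suffices to show that both halves of a step preserve relative concavity.

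*Step 1: from counts to barriers.* Let $v^*$ be the node of $i^*$. Then $\hat B_i(s,\cdot)$ is the infimum over $z\in[0,L]$ and $r\in[0,n_{v^*}+1]$ of the functions

$$
N_0(z;u)+\ell\big(\theta_v(s,u),x_i-z\big),\qquad\hat N_{i^*}(r,u)+\ell\big(\theta_v(s,u)-\theta_{v^*}(r,u),x_i-x_{i^*}\big).
$$

By (2.4), the terms containing $\ell$ are bounded in $C^{1,1}$ as functions of $u$. For the second family this holds because $|x_i-x_{i^*}|=L$. For the first family with $s\ge1$ it holds because $\theta_v\ge\delta$. For $0<s<1$ we use

$$
\ell(st_1,x_i-z)=s\,\ell\big(t_1,(x_i-z)/s\big),\qquad t_1\ge\delta,
$$

and for $s=0$ the term is constant. By Lemma 3.2, the family $(\hat B_i(s,\cdot))_{i,s}$ is relatively concave.

*Step 2: from barriers to counts.* Fix a node and argue by induction over its phases. Suppose that the new counts $\hat N_i(s,\cdot)$, $s\le j$, form a relatively concave family. After rescaling, (2.9) gives for $s\in[j,j+1]$

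$$
\hat N_i(s,u)=\min_\iota\Big\{F_\iota(u)+\sum_G\int_j^s\varpi_{\iota,G}(r)\,\hat\kappa_G(r,u)\,dr\Big\}. \tag{4.1}
$$

The index set and the weights $0\le\varpi_{\iota,G}\le C_1$ do not depend on $u$. The functions $F_\iota$ consist of the terms $A$ and the barrier terms of (2.9). There are only finitely many functions $A$, and they are d.c. by the induction hypothesis. By Lemma 3.2, all $F_\iota$ together form a relatively concave family, say with the convex function $g_0$.

The integrands are $\hat\kappa_G(r,u)=\Phi_G(Z(r,u))$, where

$$
\Phi_G(h,t,Q,u):=h\,\kappa_G(t,Q,u),\qquad Z(r,u):=\big(t_{j+1}(u)-t_j(u),\ \theta_v(r,u),\ \hat Q(r,u),\ u\big).
$$

By (A3), $\Phi_G=\Phi_G^1-\Phi_G^2$ with convex Lipschitz functions $\Phi_G^1,\Phi_G^2$. The counts are uniformly bounded. Gronwall's lemma applied to (4.1) shows that they are uniformly Lipschitz in $u$.

Fix $u_+,u_-\in U$ with midpoint $\bar u$, and write $\Delta F:=F(u_+)+F(u_-)-2F(\bar u)$. For a convex Lipschitz function $\Psi$ we have

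$$
\Delta\Psi(Z)\ge2\Psi\Big(\frac{Z(u_+)+Z(u_-)}2\Big)-2\Psi(Z(\bar u))\ge-\operatorname{Lip}(\Psi)\,|\Delta Z| .
$$

Hence $|\Delta\Psi(Z)|\le\Delta\Psi(Z)+2\operatorname{Lip}(\Psi)|\Delta Z|$. Affine functions have zero second difference, so $|\Delta Z|\le\sum_i|\Delta\hat N_i|$. With $\Pi:=\sum_G(\Phi_G^1+\Phi_G^2)(Z)$ we obtain

$$
\sum_G|\Delta\hat\kappa_G(r)|\le\Delta\Pi(r)+C_2\sum_i|\Delta\hat N_i(r)|. \tag{4.2}
$$

Consider the nonnegative, nondecreasing function

$$
\mu(s):=\Delta g_0+C_1\int_j^s\sum_G|\Delta\hat\kappa_G(r)|\,dr .
$$

Use a minimizer of (4.1) at $\bar u$ as a competitor at $u_\pm$. This gives $\Delta\hat N_i(s)\le\mu(s)$, and therefore
$$|\Delta\hat N_i(s)|\le2\mu(s)-\Delta\hat N_i(s).$$
Inserting this into (4.2) yields

$$
\mu'\le C_3\mu+\Delta R,\qquad R:=C_1\Big(\Pi-C_2\sum_i\hat N_i\Big).
$$

The constants and the function $R$ do not depend on $u_\pm$. Define the Lipschitz function

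$$
g_1(u):=e^{C_3}g_0(u)+\int_j^{j+1}e^{C_3(j+1-r)}R(r,u)\,dr .
$$

Gronwall's lemma gives

$$
\max\{0,\Delta\hat N_i(s)\}\le\mu(j+1)\le\Delta g_1\qquad\text{for all }s\in[j,j+1].
$$

Since $u_\pm$ were arbitrary and all functions are continuous, $g_1$ is convex and every $\hat N_i(s,\cdot)-g_1$ is concave. This completes the induction. ∎

### 4.2. The tracking functional

*Proof of Theorem 3.4.* Fix an edge, and let $x$ range over a compact subinterval of $(0,L)$ that contains $[a,b]$ in its interior. By (2.5), $N(\bar t,x;u)$ is the infimum of the functions

$$
N_0(z;u)+\ell(\bar t,x-z),\qquad\hat N_i(s,u)+\ell\big(\bar t-\theta_v(s,u),x-x_i\big).
$$

By (2.4), the terms containing $\ell$ are bounded in $C^{1,1}$ jointly in $(x,u)$. By Proposition 4.1, there are a constant $K>0$ and a convex Lipschitz function $g$ such that

$$
V(x,u):=N(\bar t,x;u)-\tfrac K2x^2-g(u)\quad\text{is jointly concave in }(x,u). \tag{4.3}
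$$

We choose $g$ common to all edges and such that all $\hat N_i(s,\cdot)-g$ are concave. After enlarging $K$, the function

$$
w(x):=-V_x(x,u)=y(\bar t,x;u)+Kx
$$

is strictly increasing. Its values lie in $[0,\bar k]$, where $\bar k:=m+KL$.

Put $\chi(k,x):=\psi(k-Kx,y_d(x))$, so that the integrand in (1.1) is $\chi(w(x),x)$. Since $\psi\in C^3$, the functions $\chi_k(0,\cdot)$ and $\chi_{kk}(k,\cdot)$ have bounded variation, uniformly in $k\in[0,\bar k]$. They are right-continuous, so they are distribution functions of signed measures on $[a,b]$. Taylor's formula

$$
\chi(w,x)=\chi(0,x)+\chi_k(0,x)\,w+\int_0^{\bar k}\chi_{kk}(k,x)(w-k)_+\,dk
$$

thus provides a finite signed measure $\nu$ on $[a,b]\times[0,\bar k]$, independent of $u$, with

$$
\chi(w,x)=\chi(0,x)+\int_{\{\xi\le x\}}(w-k)_+\,d\nu(\xi,k),\qquad\nu\big([a,x]\times[0,w]\big)=\chi_k(w,x) \tag{4.4}
$$

for all $w\in[0,\bar k]$ and $x\in[a,b]$.

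Since $w(\cdot)$ is increasing,

$$
\int_\xi^b(w(x)-k)_+\,dx=\max_{\xi\le x\le b}\int_x^b(w(x')-k)\,dx'=M(\xi,k,u)-V(b,u)-kb,
$$

where

$$
M(\xi,k,u):=\max_{\xi\le x\le b}\big(V(x,u)+kx\big).
$$

Partial maximization of a jointly concave function over a convex set preserves concavity. Hence $M(\xi,k,\cdot)$ is concave. It is also uniformly bounded and uniformly Lipschitz. By (4.4) and Fubini's theorem, the contribution of the edge to (1.1) is

$$
\hat J_e(u)=\text{const}+\int\big(M(\xi,k,u)-V(b,u)\big)\,d\nu(\xi,k). \tag{4.5}
$$

In particular, $\hat J$ is Lipschitz. Define

$$
\Gamma:=g+\sum_{i,j}\big(g-\hat N_i(j,\cdot)\big)-\sum_e\int\big(M_e(\xi,k,\cdot)+V_e(b_e,\cdot)\big)\,d|\nu_e|(\xi,k), \tag{4.6}
$$

where $j$ runs over the switching indices of the node of $i$. This function is convex and Lipschitz. Since the measures $|\nu_e|\pm\nu_e$ are nonnegative, (4.5) shows that $\Gamma\pm\hat J$ are convex.

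The throughputs are d.c. by Proposition 4.1 and Lemma 3.2. Finally, $\int_0^Ly\,dx$ is the difference of the two counts of the edge, and

$$
\int_0^TN_i\,dt=\sum_j(t_{j+1}-t_j)\int_j^{j+1}\hat N_i(s,\cdot)\,ds
$$

is a sum of products of d.c. functions. So the total travel time is d.c. ∎

*Proof of Corollary 3.5.* Extend $\Gamma\pm\hat J$ to convex Lipschitz functions $F_\pm$ on $H$. On $U$ we have $\hat J=\frac12(F_+-F_-)$, which gives (i).

At a regular control, $F_++F_-=2\Gamma$ is Gâteaux differentiable, and hence so are both convex summands. By Mazur's theorem and Zajíček's theorem [29], a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set, and the remaining points are covered by countably many hypersurfaces of the stated type. This proves (ii).

Part (iii) is the semismoothness of convex functions [19]. Indeed, for $F=F_\pm$,

$$
\frac{F(u_n)-F(u)}{\varepsilon_n}\le F'(u_n)\,\delta u_n\le\frac{F(u+2\varepsilon_n\delta u_n)-F(u_n)}{\varepsilon_n}.
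$$

Both bounds tend to $F'(u;\delta u)$, and the derivatives $F'(u_n)$ are bounded.

The assertions in (iv) are standard for convex functions on $\mathbb R^n$. The last one is Alexandrov's theorem, see [12, Chapter 6]. ∎

### 4.3. The adjoint formula

*Proof of Theorem 3.6.* Fix $\delta u$. For a function $F$ defined near $u$, write $F\preceq\alpha$ if

$$
F(u+\varepsilon\delta u)\le F(u)+\varepsilon\alpha+o(|\varepsilon|)\qquad\text{as }\varepsilon\to0\text{ from both sides}.
$$

If $F\preceq\alpha$ and $F$ has a two-sided derivative in the direction $\delta u$, then this derivative equals $\alpha$.

For convex $F$, the number $F'(u;\delta u)+F'(u;-\delta u)$ is nonnegative. It vanishes for $\Gamma$. By (4.6), the following functions therefore have two-sided derivatives in the direction $\delta u$: the function $g$, all $\hat N_i(j,\cdot)$, the functions $M(\xi,k,\cdot)$ for $|\nu|$-a.e. $(\xi,k)$, and $V(b,\cdot)$ on every edge with $\nu\ne0$. Edges with $\nu=0$ contribute neither to $\hat J'$ nor to $\pi$.

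Let $\omega:=\sum_{n\ge0}\mathcal A^nS$. Then $\omega=\mathcal A\omega+S$ and $\int\omega\,d\pi=\int S\,d\lambda$. We must show that $\hat J'(u)\delta u=\int\omega\,d\pi$.

*Step 1: points of $\Sigma$.* For $u'$ near $u$, let a point $P=(t_j(u),x_i)$ move to $P(u'):=(t_j(u'),x_i)$, and keep all other points of $\Sigma$ fixed. Put $F_P(u'):=N(P(u');u')$. We claim that

$$
F_P\preceq\omega(P)\qquad\text{for all }P\in\Sigma. \tag{4.7}
$$

We use induction on the maximal number of steps of type (c) that lead from $P$ to the bottom. On the bottom, $F_P$ is affine with derivative $S(P)=\omega(P)$.

For a point on a side, move the times $t,\tau,\tau'$ in (c) by the same rule. For $u'$ near $u$ they remain competitors in (2.8) and (2.6). Hence

$$
F_P(u')\le F_{(t_j,x_i)}(u')+\zeta\big(F_{P'}(u')-F_{(t_j,x_{i'})}(u')\big)+\gamma_i\int_\tau^t\kappa_G(s,u')\,ds+\zeta\,\ell(\tau-\tau',x_{i'}-z),
$$

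with equality at $u'=u$. The sum of the last two terms has the derivative $S(P)$.

The only count with a negative coefficient is $F_{(t_j,x_{i'})}=\hat N_{i'}(j,\cdot)$. It has a two-sided derivative, which equals $\omega(t_j,x_{i'})$ by the induction hypothesis. For the other two counts the upper estimate (4.7) suffices. Thus $F_P\preceq\mathcal A\omega(P)+S(P)=\omega(P)$.

*Step 2: the partial maxima.* Fix an edge and $x\in[a,b]$. Let $P_\pm$ be the minimizers chosen in (b), with times $\tau_\pm$. Use $P_\pm(u')$ as a competitor in (2.5) and expand $\ell$ by means of (2.4). We may assume that $K$ in (4.3) exceeds the Lipschitz constants of $\nabla\ell$ that occur. Then, for all $x'\in[a,b]$,

$$
V(x',u')\le V(x,u)-w(x\pm)(x'-x)+E_\pm(u'), \tag{4.8}
$$

where

$$
E_\pm(u'):=F_{P_\pm}(u')-F_{P_\pm}(u)-f(y(\bar t,x\pm))\big(\tau_\pm(u')-\tau_\pm(u)\big)-g(u')+g(u)+C\|u'-u\|^2.
$$

We have $E_\pm(u)=0$. By (4.7), $E_\pm\preceq\omega(\bar t,x\pm)-g'(u)\delta u$.

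Now let $x=x(\xi,k)$ be the unique maximizer in the definition of $M(\xi,k,u)$. Let

$$
\tilde k=\vartheta\,w(x-)+(1-\vartheta)\,w(x+),\qquad\vartheta=\vartheta(\xi,k)\in[0,1],
$$

be the point of $[w(x-),w(x+)]$ closest to $k$. We take $\vartheta:=0$ if $w$ is continuous at $x$. The optimality of $x$ gives $(k-\tilde k)(x'-x)\le0$ for all $x'\in[\xi,b]$.

Combine the two inequalities (4.8) with the weights $\vartheta$ and $1-\vartheta$, add $kx'$, and maximize over $x'\in[\xi,b]$. This yields

$$
M(\xi,k,\cdot)\preceq\vartheta\,\omega(\bar t,x-)+(1-\vartheta)\,\omega(\bar t,x+)-g'(u)\delta u .
$$

Likewise, (4.8) with $x'=x=b$ gives $V(b,\cdot)\preceq\omega(\bar t,b+)-g'(u)\delta u$. These upper estimates are the derivatives, for $|\nu|$-a.e. $(\xi,k)$. When we differentiate (4.5) by dominated convergence, the terms with $g'$ cancel, and

$$
\hat J_e'(u)\delta u=\int\omega(\bar t,x-)\,d\pi_-(x)+\int\omega(\bar t,x+)\,d\pi_+(x).
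$$

Here $\pi_-$ is the image of $\vartheta\nu$ under $x(\cdot,\cdot)$. The measure $\pi_+$ is the image of $(1-\vartheta)\nu$, minus an atom at $b$ of mass $\int d\nu$.

*Step 3: the terminal measure.* For $a\le x<b$, we have $x(\xi,k)\le x$ if and only if $\xi\le x$ and $k\le w(x+)$. By (4.4),

$$
(\pi_-+\pi_+)([a,x])=\chi_k(w(x+),x)=p(x+).
$$

The total mass of $\pi_-+\pi_+$ is zero, so $\pi_-+\pi_+=Dp$.

The measure $\pi_-$ is carried by the shocks. Let $x\in[a,b]$ be a shock and put $w_\pm:=w(x\pm)$. Distinguishing the cases $k<w_-$, $w_-\le k\le w_+$ and $k>w_+$, and using (4.4), we find

$$
(\pi_-+\pi_+)([a,x))+\pi_-(\{x\})=\int_{\{\xi\le x\}}\frac{(w_+-k)_+-(w_--k)_+}{w_+-w_-}\,d\nu=\frac{\chi(w_+,x)-\chi(w_-,x)}{w_+-w_-}=p(x).
$$

Hence $\pi_-(\{x\})=p(x)-p(x-)$. Summing over the edges gives the measure (3.1), and the theorem follows. ∎

### 4.4. The priority merge

The idea is that a small total queue is shared between the two incoming roads by a play operator. For a fixed positive width this operator is directionally differentiable [6]. Here the width is proportional to the perturbation.

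*Proof of Theorem 3.7.* We have $c=1/4$ and $\|f'\|_\infty=1$. Let all roads have length $L=10$ and let $\bar t=T=4$. The three outer ends are single gates with $\gamma=1$ and $\kappa=c$. Since $T<d$, all barriers depend only on the initial data, and (2.8) determines the outer counts. Below, the indices $1,2,3$ refer to the ends at the merge.

*Step 1: the data.* Choose $\beta\in C^\infty(\mathbb R)$, with $\beta'$ compactly supported, such that

$$
\beta(0)=0,\qquad\beta\ge-1,\qquad\beta=-1\text{ on }[1,3],\qquad\beta'>0\text{ on }(3,4].
$$

Fix a function in $C_c^\infty(0,1)$ that rises monotonically from $0$ to $1$ and then falls monotonically to $0$. Let $\varphi_n$ be its copy rescaled to $I_n:=[3-2^{1-n},3-2^{-n}]$. With $h_n:=2^{-n^2}$, the function $\varphi:=\sum_{n\ge1}(-1)^nh_n\varphi_n$ is smooth. Put

$$
A_1(t):=\tfrac c2t+\eta(\beta+\varphi)(t),\qquad A_2(t):=\tfrac c2t+\eta(\beta-\varphi)(t),\qquad u_0:=2\eta/c,
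$$

where $\eta>0$ is small, so that $u_0<1$ and $0<A_i'<c$.

Define $k_i(s)<\sigma$ by $f(k_i(s))=A_i'(s)$. For small $\eta$, the lines $x=L+f'(k_i(s))(t-s)$, $s\in\mathbb R$, foliate $\mathbb R\times[0,L]$ smoothly. The values $k_i(s)$ on these lines form a smooth solution, and we take its values at $t=0$ as the initial datum of road $i=1,2$. The demand of this solution is less than $c$, so Lemma 2.2(i) shows that $B_i=N_0(L)+A_i$.

Road $3$ is initially empty. Then $B_3(t)=ct$, and Lemma 2.2(i) gives $\Lambda_3=c$ a.e. for every solution.

*Step 2: the solution.* Let $u\in[u_0,1]$. For any solution, consider the queues $\rho_i:=A_i-Q_i\ge0$, $i=1,2$. Almost everywhere, $\Lambda_i=c$ on $\{\rho_i>0\}$ and $\Lambda_i=q_i=A_i'$ on $\{\rho_i=0\}$. For $t\ge u$ we have $Q_1+Q_2\le c(t-u)$, and so

$$
\rho_1+\rho_2\ge R(t):=c(u-u_0)+2\eta(1+\beta(t))\ge0 .
$$

Where $\rho_1+\rho_2>0$, one of the demands equals $c$. Where $\rho_1+\rho_2=0$, the function $\beta$ attains its minimum, so $\Lambda_1+\Lambda_2=A_1'+A_2'=c$. Hence $q_1+q_2=c$ a.e. on $(u,T)$, and $\rho_1+\rho_2=R$. Now (3.2) gives

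$$
0\le\rho_1\le R,\qquad q_1\le\tfrac c2\ \text{ a.e. on }\{\rho_1<R\},\qquad q_1\ge\tfrac c2\ \text{ a.e. on }\{\rho_1>0\}. \tag{4.9}
$$

This is a sweeping process for $Q_1-ct/2$ in an interval with smooth endpoints. It has a unique Lipschitz solution with $Q_1(u)=0$, see [20].

Conversely, this solution has $q_1\in\{c/2,A_1',c-A_2'\}\subset[0,c]$ a.e. With $q_2:=c-q_1$ and $q_3:=c$ on $(u,T)$, Lemma 2.2(ii) yields entropy solutions on the three roads. They satisfy (3.2), as the following cases show. If both queues are positive, then $q_1=q_2=c/2$. If only $\rho_i$ vanishes, then $q_i=\Lambda_i\le c/2$ and the other road takes the remainder. If both vanish, then $q_i=\Lambda_i$ and $\Lambda_1+\Lambda_2=c$. This proves existence and uniqueness.

*Step 3: the queue at time $3$.* On $[1,3]$ we have $R=\varepsilon:=c(u-u_0)$. By (4.9), almost everywhere on this interval,

$$
\rho_1'\ge\eta\varphi'\ \text{ on }\{\rho_1<\varepsilon\},\qquad\rho_1'\le\eta\varphi'\ \text{ on }\{\rho_1>0\},\qquad|\rho_1'|\le\eta|\varphi'| .
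$$

Choose $u$ such that $\varepsilon=\eta h_n$. If $n$ is even, then $\eta\varphi$ falls monotonically by $\varepsilon$ in the last part of $I_n$, so $\rho_1=0$ at the end of $I_n$. If $n$ is odd, it rises by $\varepsilon$, so $\rho_1=\varepsilon$ there. The later bumps change $\rho_1$ by at most $2\eta\sum_{l>n}h_l=o(\varepsilon)$. Since always $0\le\rho_1(3)\le\varepsilon$,

$$
\liminf_{\varepsilon\downarrow0}\frac{\rho_1(3)}\varepsilon=0,\qquad\limsup_{\varepsilon\downarrow0}\frac{\rho_1(3)}\varepsilon=1, \tag{4.10}
$$

and $\rho_1(3)=0$ for $u=u_0$.

*Step 4: the objective.* On $(3,4]$ we have $R>0$ and $A_i'>c/2$. By (4.9), both sets $\{\rho_i=0\}$ are null there. Hence $q_1=c/2$ on $(3,4)$, and $\rho_1(4)\ge\eta(1+\beta(4))>0$.

Consider (2.5) on road $1$ at the point $(4,L)$. The competitors in $\Sigma^1$ exceed the minimum by at least $\rho_1(4)$. The competitors $(\tau,L)$ with $\tau\le3$ exceed it by at least $c/2$. All competitors are $1$-Lipschitz in $x$. So there is $b\in(5,L)$, independent of $u$, such that

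$$
N(4,b)=N_1(3)+\min_{3\le\tau\le4}\big\{\tfrac c2(\tau-3)+\ell(4-\tau,b-L)\big\}=\text{const}-\rho_1(3).
$$

The value $N(4,5)$ depends only on the initial datum, because both ends are at distance $5>T$. With $a:=5$ we obtain

$$
\hat J(u)=N(4,5)-N(4,b)=\hat J(u_0)+\rho_1(3).
$$

Since $\varepsilon=(u-u_0)/4$, the assertion follows from (4.10). ∎

## 5. Conclusion and future work

For networks with uniformly concave fluxes and switched flux-limited or buffered nodes, the tracking functional (1.1) is a difference of convex functions under (A1)–(A3). These assumptions concern only the data. First-order conditions therefore hold at every local minimizer, whatever its shock structure. Under (A4), the adjoint measure gives the gradient at regular controls and, by a limit, every directional derivative.

At a priority merge, even one-sided derivatives can fail to exist. Our example uses infinitely many oscillations, and it remains open whether piecewise analytic data exclude this behavior. We have also not treated source terms, nonlinear tracking up to the nodes, or an adjoint formula with buffers and feedback. A further question is whether numerical schemes preserve the d.c. structure uniformly in the mesh size, which would offer a route to the convergence of discrete gradients on networks.
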